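# The degree of perturbation needed to make robust weak sharp efficient solutions sharp

Claude

*Autonomous unpublished manuscript*

**Abstract** We study uncertain optimization problems with $m$ objectives and finitely many variables, assuming no convexity, smoothness or semialgebraicity. We ask for which $d\ge1$ the following holds for every problem: after almost every polynomial perturbation of the objectives of degree at most $d$, all local robust weak sharp efficient solutions are sharp. For continuous data, it holds if and only if $d\ge m-1$. For locally Lipschitz data, it holds if and only if $d\ge\min\{2,m-1\}$. Below these thresholds, some problems have a nonisolated weak sharp efficient solution under *every* sufficiently small perturbation. In particular, linear perturbations fail for three objectives. If $d\ge m-1$, or if the data are locally Lipschitz and $d\ge5$, then after almost every perturbation each efficient value is attained at no more than $m$ points.

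**Mathematics Subject Classification** 90C29 · 90C31 · 90C17 · 49J52 · 28A78

## 1 Introduction

The data of an optimization model are often known only to lie in given sets. Robust optimization responds by evaluating each decision in its worst scenario [1]. For several objectives, optimality conditions were obtained by Kuroiwa and Lee [2] under convexity, and by Chuong [3] for nonsmooth nonconvex data.

A second line of work concerns sharpness. A sharp minimizer is isolated, and the weak sharp minima of Burke and Ferris [4] were designed to allow larger solution sets. Vector versions appear in [5, 6]. In [7], Kerdkaew, Wangkeeree and Wangkeeree introduced robust weak sharp efficient solutions for locally Lipschitz data. Their multiplier rule involves the normal cone to the set $S$ of feasible points with the same worst-case values as the given solution. Their notion differs from sharp efficiency exactly at the nonisolated points of $S$. This raises a basic question: are such points an accident that a small perturbation removes?

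For one objective they are. Almost every linear perturbation of a continuous function on a compact set has a unique minimizer; see [8] for a Banach space principle and [9] for finer semialgebraic results. With several objectives there may be a continuum of efficient values, and one perturbation must serve them all. Vector variational principles such as [10] produce one well-behaved efficient point. The results known to us that control all points at once need additional structure: convexity in the Ewald–Larman–Rogers theorem [11], and smoothness in Mather's theorem on generic projections [12], its extension by Ichiki [13], and the stratification of Pareto sets [14]. The recent weak sharpness results of Jiao, Lee and Pham [15] concern semialgebraic data.

We answer the question without such structure. Let $m$ be the number of objectives, and perturb each objective by a polynomial of degree at most $d\ge1$.

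- If $d\le m-2$, a continuous problem in two variables has a nonisolated weak sharp efficient solution under every small perturbation (Theorem 3.3). For $d=1$ and $m\ge3$, there is such a problem with linear objectives in $m+1$ variables (Theorem 3.2). For $d=1$ and large $m$, the set $S$ can have positive Hausdorff dimension (Theorem 3.4).
- If $d\ge m-1$, then for continuous data and almost every perturbation, each efficient value is attained at most $m$ times, and all local weak sharp efficient solutions are sharp (Theorem 4.2).
- For locally Lipschitz data and any $m$, the last conclusion holds already for $d\ge2$ (Theorem 4.5), and both hold for $d\ge5$ (Theorem 4.7).

Section 2 collects definitions and tools. Section 3 proves the necessary conditions on the degree, and Section 4 the sufficient ones. Section 5 contains concluding remarks.

## 2 Preliminary

We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for the open ball, $\mathbf 1=(1,\dots,1)\in\mathbb R^m$, and
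$$\mu(w):=\max_{1\le i\le m}w_i .$$
A ball is *rational* if its center and radius are. The distance from $t\in\mathbb R$ to the integers is $\|t\|_{\mathbb Z}$.

Let $\mathcal P_d$ be the space of real polynomials on $\mathbb R^n$ of degree at most $d$, where always $d\ge1$. Put $D:=\dim\mathcal P_d$. We identify $\mathbb R^m$ with the constant maps in $\mathcal P_d^m$, so the quotient $\mathcal P_d^m/\mathbb R^m$ has dimension
$$N:=m(D-1).$$
A set $G\subseteq\mathcal P_d^m$ is *negligible* if its image in this quotient is Lebesgue null. Equivalently, for almost every $P$, no map $P-y$ with $y\in\mathbb R^m$ belongs to $G$.

Finitely many points are *$d$-independent* if arbitrary values at them can be interpolated in $\mathcal P_d$. Any set of at most $d+1$ points is $d$-independent.

We use elementary properties of Hausdorff and box dimension [16], and the following lemmas.

**Lemma 2.1** ([17]) *A Lipschitz map between Euclidean spaces is differentiable almost everywhere. A Lipschitz map $\mathbb R^N\to\mathbb R^N$ sends null sets, and the set where its derivative is singular, to null sets.*

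**Lemma 2.2** (Lovitz and Petrov [18]) *Let $E$ be a finite set of at least two nonzero product tensors with $d\ge2$ factors, and let $r_j$ be the dimension of the span of their $j$th factors. If $\dim\operatorname{span}E\le\sum_j(r_j-1)$, then $E$ splits into two nonempty parts whose spans meet only at $0$.*

A minimal linearly dependent set does not split. Applying the lemma to the tensors $(1,x)^{\otimes d}$ shows that a minimal $d$-dependent set with a $k$-dimensional affine hull has at least $dk+2$ points.

The next lemma is a form of the classical cone criterion for rectifiability. Let $X,\Theta$ be Euclidean spaces and $\Gamma\subseteq X\times\Theta$. A *limit chord* at $(g,\theta)\in\Gamma$ is a limit of unit vectors $(g'-g'')/\|g'-g''\|$ along two sequences $(g',\theta')$ and $(g'',\theta'')$ in $\Gamma$ that converge to $(g,\theta)$.

**Lemma 2.3** *Suppose that at each point of $\Gamma$ some linear map $\Lambda:X\to\mathbb R^q$ annihilates no limit chord. Then the projection of $\Gamma$ to $X$ is covered by the ranges of countably many Lipschitz maps $\mathbb R^q\to X$.*

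*Proof* By compactness of the unit sphere, each point has a neighborhood in $\Gamma$ on which $\|g'-g''\|\le C\|\Lambda(g'-g'')\|$. There, $g$ is a Lipschitz function of $\Lambda g$, and this function extends to $\mathbb R^q$. Countably many such neighborhoods cover $\Gamma$. ∎

Consider the uncertain problem
$$\min_{x\in\Omega}\{(f_1(x,u_1),\dots,f_m(x,u_m)) : g_j(x,v_j)\le0,\ j\in J\},\tag{UMP}$$
where $\Omega\subseteq\mathbb R^n$ and the parameters $u_i,v_j$ lie in compact sets $\mathcal U_i,\mathcal V_j$. Its robust counterpart minimizes $F=(F_1,\dots,F_m)$ over $K$, where
$$F_i(x):=\max_{u_i\in\mathcal U_i}f_i(x,u_i),\qquad K:=\{x\in\Omega: g_j(x,v_j)\le0\ \ \forall v_j\in\mathcal V_j,\ j\in J\}.$$
The problem has *continuous data* if $K$ is closed and $F$ is continuous on $K$. It has *Lipschitz data* if, in addition, $F$ is locally Lipschitz on $K$. For closed $\Omega$, the assumptions of [7, Sect. 3] give Lipschitz data.

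For $P\in\mathcal P_d^m$, let $(\mathrm{UMP}_P)$ be the problem with objectives $f_i(x,u_i)+P_i(x)$. Its robust counterpart minimizes $F+P$ over the same set $K$.

**Definition 2.4** ([7]) Let $\bar x\in K$ and $S:=\{x\in K:F(x)=F(\bar x)\}$. The point $\bar x$ is a *local robust efficient solution* if, for some neighborhood $U$ of $\bar x$, every $x\in K\cap U$ with $F(x)\le F(\bar x)$ lies in $S$. It is a *local robust weak sharp efficient solution* with modulus $\eta>0$ if, for some such $U$,
$$\mu(F(x)-F(\bar x))\ge\eta\operatorname{dist}(x,S)\qquad\forall x\in K\cap U.\tag{2.1}$$
It is *sharp* if (2.1) holds with $\|x-\bar x\|$ in place of $\operatorname{dist}(x,S)$. The solution is *global* when $U=\mathbb R^n$.

**Remark 2.5** We call $\bar x$ *isolated* if it is an isolated point of $S$. A local weak sharp efficient solution is locally sharp if and only if it is isolated. Every local efficient solution satisfies $\mu(F-F(\bar x))\ge0$ on $K\cap U$.

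## 3 Necessary conditions on the degree of the perturbation

In this section, a *curve* is a polynomial map $\mathbb R\to\mathbb R^m$ of degree at most $d$. We translate all small curves so that, at infinitely many common times, none dominates another. Each coordinate of a difference of two translated curves will skip almost a fraction $1/(d+1)$ of all orders of magnitude. When $m>d+1$, the gaps can be staggered to cover every order of magnitude. The mechanism is the resonance of digit Cantor sets; compare [19].

**Lemma 3.1** *Let $1\le d\le m-2$, $M:=2^{md}$, and let $\Sigma:=\{0,\dots,M-1\}^{\mathbb N}$ carry the product topology. There exist $\eta,\rho>0$, an integer $\beta>2M$, a set $Z\subset[0,1]$ consisting of $0$ and a sequence strictly decreasing to $0$, and compact sets $\mathcal F_\sigma$ $(\sigma\in\Sigma)$ of curves with the following properties, where $\iota(\sigma):=\sum_{k\ge1}\sigma_k\beta^{-k}$.*

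*(i) For $p\in\mathcal F_\sigma$, $p'\in\mathcal F_{\sigma'}$ and $z\in Z$,*
$$\mu(p'(z)-p(z))\ge\eta\big(\|p'(z)-p(z)\|+|\iota(\sigma')-\iota(\sigma)|\big).$$

*(ii) If the curves $q_\sigma$ depend continuously on $\sigma$ and have coefficients in $[-\rho,\rho]$, then there is a continuous $y:\Sigma\to\mathbb R^m$ with $q_\sigma+y(\sigma)\in\mathcal F_\sigma$ for all $\sigma$.*

*Proof* Put $h:=36\cdot2^dM$ and
$$b:=h^m,\qquad c:=h^{d+1},\qquad\beta:=b^{d+1}=c^m,\qquad\delta:=3\cdot2^d/b .$$
Since $m\ge d+2$, we have $b\ge hc$, and hence
$$3M\delta\le1/(4c).\tag{3.1}$$
Let $Z$ consist of the numbers $z=r/(1+r/b)$ with $r=0$ or $r=\beta^{-j}$, $j\ge1$. Put $\alpha(z):=(1-z/b)^d$, which lies in $[\frac12,1]$ on $Z$. The polynomials
$$e_l(z):=\binom dl(1-z/b)^{d-l}z^l,\qquad 0\le l\le d,$$
form a basis of the polynomials of degree at most $d$. They satisfy
$$\sum_l b^{-l}e_l=1,\qquad e_l(z)=\alpha(z)\binom dl r^l.\tag{3.2}$$
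Set $\sigma_k:=0$ for $k\le0$. Let $\mathcal E_\sigma$ be the compact set of scalar polynomials $p=\sum_lY_le_l$ with $|Y_l|\le1$ and
$$\|\beta^kp(z)/\alpha(z)-3\delta\sigma_k\|_{\mathbb Z}\le\delta\qquad\forall k\in\mathbb Z,\ z\in Z.\tag{3.3}$$

*Step 1: translating into $\mathcal E_\sigma$.* Let $q=\sum_la_le_l$, where the $a_l$ depend continuously on $\sigma$ and $|a_l|\le1/b$. By (3.2), $q+y$ has the coefficients $Y_l=a_l+b^{-l}y$.

Every integer $s\ge1$ has a unique representation $s=(d+1)k-l$ with $k\ge1$ and $0\le l\le d$. Put $\phi_s:=-\beta^ka_l$ if $l\ge1$, and $\phi_s:=3\delta\sigma_k-\beta^ka_0$ if $l=0$. Starting from $y_0=0$, choose integers $n_s$ such that
$$y_s:=b^{-s}(\phi_s+n_s)\quad\text{satisfies}\quad|y_s-y_{s-1}|\le b^{-s}.$$
A continuous real function on $\Sigma$ is within distance $1$ of a locally constant integer function. So each $y_s$ can be taken continuous in $\sigma$. The uniform limit $y$ satisfies $|y|\le2/b$ and $\|b^sy-\phi_s\|_{\mathbb Z}\le2/b$. Consequently,
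$$\|\beta^kY_0-3\delta\sigma_k\|_{\mathbb Z}\le3/b,\qquad\|\beta^kY_l\|_{\mathbb Z}\le3/b\quad(l\ge1)$$
for $k\ge1$. The same holds for $k\le0$, because $|Y_l|\le3/b$.

For $r=\beta^{-j}$, (3.2) gives
$$\beta^k(q(z)+y)/\alpha(z)=\sum_l\binom dl\beta^{k-jl}Y_l .$$
For $r=0$, only the term $l=0$ is present. Thus (3.3) holds, and $q+y\in\mathcal E_\sigma$.

*Step 2: differences.* Fix $z\in Z$. Let $p_i\in\mathcal E_\sigma$, $p_i'\in\mathcal E_{\sigma'}$ and $u_i:=c^i(p_i'(z)-p_i(z))$ for $1\le i\le m$. By (3.3),
$$\|c^{mk-i}u_i/\alpha(z)-3\delta(\sigma_k'-\sigma_k)\|_{\mathbb Z}\le2\delta\qquad\forall k\in\mathbb Z.\tag{3.4}$$
If $u\ne0$, choose $s\in\mathbb Z$ with
$$\frac1{2c}<\frac{c^s\|u\|_\infty}{\alpha(z)}\le\frac12,$$
and write $s=mk-i$ with $1\le i\le m$. By (3.1) and (3.4), the number $c^su_i/\alpha(z)\in[-\frac12,\frac12]$ has absolute value at most $1/(4c)$. Hence $|u_i|\le\frac12\|u\|_\infty$, so $\max_ju_j-\min_ju_j\ge\frac12\|u\|_\infty$.

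Writing $\bar u$ for the mean of the coordinates, we get $\mu(u)-\bar u\ge\|u\|_\infty/(2m)$. The invertible linear map $Tu:=u-(1-\frac1{4m})\bar u\mathbf 1$ therefore satisfies
$$\mu(Tu)\ge\|u\|_\infty/(4m)\tag{3.5}$$
for all these $u$. If $\sigma$ and $\sigma'$ first differ at the index $k$, then (3.1) and (3.4) give $|\beta^kc^{-1}u_1/\alpha(z)|\ge\delta$. Hence
$$\|u\|_\infty\ge\delta\beta^{-k}\ge(\delta/M)\,|\iota(\sigma')-\iota(\sigma)|.\tag{3.6}$$

Define $\mathcal F_\sigma:=\{T(cp_1,\dots,c^mp_m):p_i\in\mathcal E_\sigma\}$. Then (i) follows from (3.5) and (3.6), and (ii) follows from Step 1 when $\rho$ is small. ∎

**Theorem 3.2** *Let $m\ge3$. There is a problem (UMP) on a cube in $\mathbb R^{m+1}$, with linear objectives and one uncertain quadratic constraint, such that for every sufficiently small $P\in\mathcal P_1^m$, the problem $(\mathrm{UMP}_P)$ has a nonisolated global robust weak sharp efficient solution. Its modulus does not depend on $P$.*

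*Proof* Apply Lemma 3.1 with $d=1$, and let $\mathcal F$ be one of the sets $\mathcal F_\sigma$. We use only compactness and two properties:

- **(A)** $\mu(p'(z)-p(z))\ge\eta\|p'(z)-p(z)\|$ for all $p,p'\in\mathcal F$ and $z\in Z$.
- **(B)** For every small $a\in\mathbb R^m$, some curve $z\mapsto y+za$ belongs to $\mathcal F$.

Put
$$K:=\{(z,p(z)):z\in Z,\ p\in\mathcal F\},\qquad F(z,w):=w .$$
Let $\Omega$ be a cube containing the compact set $K$. Then $K$ is the robust feasible set of the constraint $t^2-\|x-v\|^2\le0$, with $(v,t)$ ranging over $\{(v,\operatorname{dist}(v,K)):v\in\Omega\}$.

Constant terms are irrelevant, so let $P(z,w)=Aw+za$ be small, with $\|A\|\le\eta/2$. By (B), some $p\in\mathcal F$ has slope $-(I+A)^{-1}a$. For $\bar x:=(0,p(0))$,
$$(F+P)(z,w)-(F+P)(\bar x)=(I+A)(w-p(z)).$$
Thus $S=\{(z,p(z)):z\in Z\}$, and $\bar x$ is not isolated. For $(z,w)\in K$, (A) gives
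$$\mu\big((I+A)(w-p(z))\big)\ge\tfrac\eta2\|w-p(z)\|\ge\tfrac\eta2\operatorname{dist}((z,w),S).\qquad∎$$

For higher degrees, we use a decision variable that labels the curves. The equation selecting the right label is solved by a robust covering argument of the kind used for blenders [20].

**Theorem 3.3** *Let $1\le d\le m-2$. There is a problem (UMP) with continuous data and a compact feasible set in $\mathbb R^2$ such that for every sufficiently small $P\in\mathcal P_d^m$, the problem $(\mathrm{UMP}_P)$ has a nonisolated global robust weak sharp efficient solution. Its modulus does not depend on $P$.*

*Proof* We use the objects of Lemma 3.1. Let $\omega$ be a bijection from $\{0,\dots,M-1\}$ to $\{-1,1\}^{md}$. Put $\lambda:=2/3$, $\rho_0:=\rho/3$ and
$$a(\sigma):=\rho_0\sum_{k\ge1}\lambda^{k-1}\omega(\sigma_k)\in[-\rho,\rho]^{md}.$$
Let $q_\sigma$ be the curve with constant term $0$ and remaining coefficients $a(\sigma)$. Lemma 3.1(ii) gives translates $p_\sigma\in\mathcal F_\sigma$ that depend continuously on $\sigma$. Since $\iota$ is a homeomorphism onto its image, the formulas
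$$K:=\Omega:=Z\times\iota(\Sigma),\qquad F(z,\iota(\sigma)):=p_\sigma(z)$$
define continuous data.

Given $P$, let $\psi(w)\in\mathbb R^{md}$ list the nonconstant coefficients of $-P(\cdot,w)$. If $P$ is small, then $\|\psi(0)\|_\infty\le2\rho_0$, and $\psi$ is $(\rho_0/3)$-Lipschitz on $[0,1]$. We construct $\bar\sigma$ with
$$a(\bar\sigma)=\psi(\iota(\bar\sigma)).\tag{3.7}$$
Suppose that $k\ge0$ digits have been chosen, and let $a^k,w^k$ be the corresponding partial sums of $a$ and $\iota$. Assume that $\|\psi(w^k)-a^k\|_\infty\le2\rho_0\lambda^k$, which holds for $k=0$. Choose $\omega(\bar\sigma_{k+1})$ to be a sign vector of $\psi(w^k)-a^k$. Since $|w^{k+1}-w^k|\le\lambda^k$,
$$\|\psi(w^{k+1})-a^{k+1}\|_\infty\le\rho_0\lambda^k+\tfrac13\rho_0\lambda^k=2\rho_0\lambda^{k+1}.$$
Letting $k\to\infty$ proves (3.7).

Put $\bar w:=\iota(\bar\sigma)$. By (3.7), $F+P$ has a constant value $y$ on $Z\times\{\bar w\}$. For $w=\iota(\sigma)$ and $z\in Z$,
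$$(F+P)(z,w)-y=p_\sigma(z)-p_{\bar\sigma}(z)+P(z,w)-P(z,\bar w).$$
For small $P$, Lemma 3.1(i) gives $\mu((F+P)(z,w)-y)\ge\frac\eta2|w-\bar w|$. Hence $S=Z\times\{\bar w\}$, and $(0,\bar w)$ is the required solution. ∎

These solution sets are countable. With more objectives they can be much larger. The next proof uses rational approximation, as in the classical examples of exceptional projections [21].

**Theorem 3.4** *For $m\ge751$, the problem in Theorem 3.2 can be chosen so that, for every small $P$, the set $S$ is a Cantor set of positive Hausdorff dimension.*

*Proof* By the proof of Theorem 3.2, it suffices to obtain (A) and (B) with such a Cantor set $Z\ni0$. For $k\ge1$, put
$$N_k:=2^{100^k},\qquad\varepsilon_k:=N_k^{-1/2},\qquad q_k:=N_k^{1/4}.$$
Let $R$ consist of the $r\in[0,1]$ having a binary expansion that vanishes at all places in the intervals $(100^k/4,\,2\cdot100^k]$. The free places have positive lower density, so $R$ is a Cantor set of positive dimension. The same is true of $Z:=\{r/(1+\sqrt2r):r\in R\}$.

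Let $|a|<1/2$, and let $0\le\tau_k<N_k^{1/5}$ be arbitrary integers, which we call tags. We claim that some $y$ with $|y|\le20\varepsilon_1$ satisfies
$$\|N_ky-7\varepsilon_k\tau_k\|_{\mathbb Z}\le\varepsilon_k,\qquad\|N_k(a+\sqrt2y)\|_{\mathbb Z}\le\varepsilon_k\qquad\forall k.\tag{3.8}$$
Indeed, $\sqrt2$ has a convergent with denominator in $[3/\varepsilon_k,9/\varepsilon_k]$. So any $9/\varepsilon_k$ consecutive multiples of $\sqrt2$ come within $\varepsilon_k/2$ of every point modulo $1$. Starting from $y_0=0$, we can therefore choose $y_k\in(\mathbb Z+7\varepsilon_k\tau_k)/N_k$ with
$$|y_k-y_{k-1}|\le10\varepsilon_k,\qquad\|N_k(a+\sqrt2y_k)\|_{\mathbb Z}\le\varepsilon_k/2.$$
The limit $y$ satisfies $|y-y_k|\le20N_k^{-50}$, which gives (3.8).

For $z=r/(1+\sqrt2r)\in Z$, we have $(1+\sqrt2r)(y+az)=y+r(a+\sqrt2y)$. Also, $q_kr$ is within $q_kN_k^{-2}$ of an integer in $[0,q_k]$. Hence (3.8) gives
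$$\|q_kN_k(1+\sqrt2r)(y+az)-7q_k\varepsilon_k\tau_k\|_{\mathbb Z}\le3q_k\varepsilon_k .$$
Since $7q_k\varepsilon_k\tau_k<1/2$, two such affine functions with different $k$th tags differ by at least $N_k^{-3/2}/3$ at every $z\in Z$.

Now let $a\in(-\frac12,\frac12)^m$. Choose $y_1,\dots,y_{m-1}$ as above for the slopes $a_1,\dots,a_{m-1}$. As their $k$th tags, use the $750$ digits of $\lfloor(a_m+\frac12)N_k^{150}\rfloor$ in base $N_k^{1/5}$, followed by zeros. Put $y_m:=0$.

Compare two of the resulting curves $y+za$ and $y'+za'$ with $a_m\ne a_m'$, and let $k$ be the first level at which their tags differ. Then $k=1$ or $|a_m-a_m'|\le N_{k-1}^{-150}=N_k^{-3/2}$. So their difference $u$ at any $z\in Z$ satisfies
$$|u_m|\le C\max_{i<m}|u_i|$$
with an absolute constant $C$. This also holds when $a_m=a_m'$.

Let $T$ be a linear map that sends $\{u_m=0\}$ isometrically onto $\mathbf 1^\perp$ and the last basis vector to $\kappa\mathbf 1$. On $\mathbf 1^\perp$, the function $\mu$ dominates a positive multiple of the norm. Hence, for small $\kappa>0$, the closure of the family of curves $T(y+za)$ is compact and satisfies (A) and (B). ∎

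**Remark 3.5** These examples do not depend on irregular constraints. Extend $F$ continuously to a cube $\Omega\supseteq K$, linearly in Theorems 3.2 and 3.4, and let $\omega_F$ be its modulus of continuity. If $\eta$ is the weak sharpness modulus, replace $F$ by
$$F(x)+\big(\omega_F(t)+(1+\eta)t\big)\mathbf 1,\qquad t=\operatorname{dist}(x,K).$$
For small $P$, comparison with a nearest point of $K$ gives (2.1) on all of $\Omega$, with the same $S$. The feasible set is now a cube, and in Theorems 3.2 and 3.4 the data remain Lipschitz.

## 4 Sufficient conditions on the degree of the perturbation

The first result needs no regularity. Its eigenvalue step is the classical count of focal points on a line, used in algebraic settings in [22, 23]. Here the order structure supplies the differentiability that this count requires.

**Proposition 4.1** *Let $K_0\subseteq\mathbb R^n$ and $F:K_0\to\mathbb R^m$ be arbitrary. Let $G$ be the set of $Q\in\mathcal P_d^m$ such that $\mu(F+Q)\ge0$ on $K_0$ and $F+Q$ vanishes at distinct points $x_0,\dots,x_m\in K_0$, of which $x_1,\dots,x_m$ are $d$-independent. Then $G$ is negligible.*

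*Proof* Let $\Gamma$ be the set of all such pairs $g=Q$, $\theta=(x_1,\dots,x_m)$. For two elements of $\Gamma$,
$$\mu\big((Q'-Q'')(x_j'')\big)=\mu\big((F+Q')(x_j'')\big)\ge0,$$
and the same holds with their roles exchanged. So every limit chord $R$ satisfies $\mu(\pm R(x_j))\ge0$ for $1\le j\le m$.

Let $L_1,\dots,L_m\in\mathcal P_d$ be Lagrange polynomials for $x_1,\dots,x_m$. The $m$-dimensional space $\{\sum_jt_jL_j\mathbf 1:t\in\mathbb R^m\}$ then contains no limit chord. By Lemma 2.3, $G$ is covered by the ranges of countably many Lipschitz maps $\gamma:\mathbb R^N\to\mathcal P_d^m$.

Fix one of them, and put $E:=\gamma^{-1}(G)$. At almost every $\xi\in E$, the map $\gamma$ is differentiable and $E$ has outer Lebesgue density $1$. Fix such a point. Let $Q=\gamma(\xi)$, with its points $x_0,\dots,x_m$, and let $T$ be the range of the derivative of $\gamma$ at $\xi$.

Every $R\in T$ is a limit of maps $(Q'-Q)/t$ with $Q'\in G$ and $t>0$. Hence $\mu(R(x_j))\ge0$ for $0\le j\le m$. The subspace $\{R(x_j):R\in T\}$ thus omits $-\mathbf 1$, so it is annihilated by some $\lambda_j\ne0$.

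Suppose that $T+\mathbb R^m=\mathcal P_d^m$. This sum is direct because $\dim T\le N$. Choose a linear form $\ell$ with distinct values at $x_0,\dots,x_m$. There is an $m\times m$ matrix $A$ such that the map $x\mapsto\ell(x)w-Aw$ belongs to $T$ for every $w\in\mathbb R^m$. It follows that
$$A^{\mathsf T}\lambda_j=\ell(x_j)\lambda_j\qquad(0\le j\le m).$$
This gives $m+1$ distinct eigenvalues, which is impossible.

Therefore the composition of $\gamma$ with the quotient map has a singular derivative almost everywhere on $E$. Lemma 2.1 completes the proof. ∎

**Theorem 4.2** *Let (UMP) have continuous data, and let $d\ge\max\{1,m-1\}$. For almost every $P\in\mathcal P_d^m$, the problem $(\mathrm{UMP}_P)$ has the following properties.*

*(a) For every global robust efficient solution, $S$ has at most $m$ points.*

*(b) Every local robust efficient solution is isolated.*

*(c) Every local robust weak sharp efficient solution is sharp.*

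*Proof* Any $m$ distinct points are $d$-independent. Apply Proposition 4.1 to $K_0=K\cap B$ for every closed rational ball $B$. For almost every $P$, and for all such $B$ and all $y\in\mathbb R^m$, we obtain
$$\mu(F+P-y)\ge0\text{ on }K\cap B\ \Longrightarrow\ \#\{x\in K\cap B:(F+P)(x)=y\}\le m.\tag{4.1}$$
Large balls give (a), and small balls give (b). Remark 2.5 gives (c). ∎

**Remark 4.3** The bound in (a) is optimal. Take linearly independent $\lambda_1,\dots,\lambda_m\in\mathbb R^m$ with positive entries. Let $F(z,w)=w$ on the union of the discs $\{j\}\times\{w\in\lambda_j^\perp:\|w\|\le1\}$. After any small perturbation, the images of the $m$ discs still have a common point, by transversality. This value is efficient, since distinct points of one disc have incomparable values.

For Lipschitz data, the degree need not grow with $m$. We first extract a finite configuration from a nonisolated solution.

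**Lemma 4.4** *Let $\bar x$ be a nonisolated point of a closed set $S\subseteq\mathbb R^n$, and let $B\ni\bar x$ be an open ball. There exist $k\ge1$, a $k$-dimensional affine subspace $L$, a rational $r>0$, and $2$-independent points $x_0,\dots,x_{2k}\in S\cap B\cap L$ such that $x_0,\dots,x_k$ affinely span $L$ and, for each $j$:*

*(i) $S\cap B(x_j,r)\subseteq L$;*

*(ii) there is a vector $\nu_j$, not orthogonal to $L$, such that either $\nu_j$ is a coordinate vector and $\langle\nu_j,x_j\rangle\in\mathbb Q$, or $\|\nu_j\|=1$ and $S\cap B(x_j+r\nu_j,r)=\emptyset$.*

*Proof* Call a sequence $x^s=\bar x+\sum_{l=1}^kt_l^se_l$ *graded of length $k$* if the $e_l$ are orthonormal, all $t_l^s\ne0$, and $t_l^s/t_{l-1}^s\to0$ for $1\le l\le k$, where $t_0^s=1$. Every sequence in $S\setminus\{\bar x\}$ tending to $\bar x$ has a graded subsequence: extract a limiting direction, remove the component along it, and repeat with the remainder until it vanishes.

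Take a graded sequence in $S$ of maximal length $k$, and put $L:=\bar x+\operatorname{span}\{e_l\}$. Let $S^\circ$ be the set of points of $S\cap B$ near which $S$ is contained in $L$. Then $x^s\in S^\circ$ for large $s$. Otherwise, we could replace infinitely many $x^s$ by points of $S\setminus L$ within distance $|t_k^s|/s$, and continue the extraction to a greater length.

Along the sequence, each of the $2k+1$ monomials
$$1,\ t_1,\ t_1^2,\ t_1t_2,\ t_2^2,\ \dots,\ t_{k-1}t_k,\ t_k^2$$
is of smaller order than the preceding one. So they are linearly independent on $S^\circ$. The same holds for $1,t_1,\dots,t_k$.

The points satisfying (ii) for some $r$ are dense in $S^\circ$. Indeed, if $x\in S^\circ$ is interior to $S$ relative to $L$, a small move in $L$ makes a nonconstant coordinate rational. Otherwise, take $x'\in L\setminus S$ close to $x$. A nearest point of $S$ to $x'$ lies in $S^\circ$ and satisfies the second alternative.

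Both families of monomials remain independent on this dense set. Choose an affine basis of $L$ in it, extend the basis within it to $2k+1$ points that are $2$-independent, and take $r$ small. ∎

**Theorem 4.5** *Let (UMP) have Lipschitz data, let $m$ be arbitrary, and let $d\ge2$. For almost every $P\in\mathcal P_d^m$, every local robust weak sharp efficient solution of $(\mathrm{UMP}_P)$ is sharp.*

*Proof* Write $S_Q:=\{x\in K:(F+Q)(x)=0\}$. Suppose that $(\mathrm{UMP}_P)$ has a nonisolated local weak sharp efficient solution $\bar x$, and put $Q:=P-(F+P)(\bar x)$. For some open rational ball $B\ni\bar x$ and some rational $\eta>0$,
$$\mu(F+Q)\ge\eta\operatorname{dist}(\cdot,S_Q)\quad\text{on }K\cap B.\tag{4.2}$$
We show that these maps $Q$ form a negligible set.

Apply Lemma 4.4 to $S_Q$. If $m\le2k+1$, the infinite set $S_Q\cap B$ contains $m$ points that are $d$-independent, and Proposition 4.1 applies. We may therefore assume that
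$$m\ge2k+2.\tag{4.3}$$

By countability, we may fix $B,\eta,k,r$. For $j=0,1$, we may also fix the alternative in Lemma 4.4(ii) and, in the first alternative, both $\nu_j$ and $\langle\nu_j,x_j\rangle$. Let $\Gamma$ consist of all resulting pairs
$$g=(Q,x_0,\dots,x_{2k}),\qquad\theta=(\nu_0,\nu_1).$$
Fix a point of $\Gamma$, and let $W$ be the direction space of its subspace $L$. Put $W_j:=W\cap\nu_j^\perp$ for $j=0,1$, and $W_j:=W$ for $j\ge2$. Let the linear map $\Lambda(R,v_0,\dots,v_{2k})$ record:

1. the values $R(x_j)$ modulo $\mathbb R\mathbf 1$, for $0\le j\le k$;
2. the orthogonal projection of each $v_j$ onto $W_j$;
3. the orthogonal projection of $R$ onto the subspace of maps vanishing at all $x_j$.

Its target has dimension
$$q=(k+1)(m-1)+\big(k(2k+1)-2\big)+m(D-2k-1).$$
By (4.3),
$$N-q=(k-1)(m-2k-2)+1\ge1.$$
By Lemma 2.3, it remains to show that $\Lambda$ annihilates no limit chord.

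Suppose that it annihilates the limit chord $(R,v_0,\dots,v_{2k})$. Mark the objects belonging to the two sequences by primes and double primes, and put $t:=\|g'-g''\|$. For all $j$,
$$(F+Q')(x_j'')=tR(x_j)+o(t),\qquad(F+Q'')(x_j')=-tR(x_j)+o(t).\tag{4.4}$$
For $j\le k$, item 1 says that $R(x_j)$ is a multiple of $\mathbf 1$. Then (4.2) and (4.4) force this multiple to be zero, and give
$$\operatorname{dist}(x_j'',S_{Q'})+\operatorname{dist}(x_j',S_{Q''})=o(t)\qquad(j\le k).\tag{4.5}$$
By Lemma 4.4(i), $\operatorname{dist}(x_j',L'')=o(t)$ for $j\le k$. The remaining $x_j'$ are affine combinations of $x_0',\dots,x_k'$ with bounded coefficients, so this estimate holds for every $j$. Since $x_j''\in L''$ and $L''\to L$, all $v_j$ belong to $W$.

Next, $\langle\nu_j,v_j\rangle=0$ for $j=0,1$. This is immediate in the first alternative. In the second,
$$\operatorname{dist}(x_j',S_{Q''})\ge r-\|x_j'-x_j''-r\nu_j''\|=t\langle\nu_j,v_j\rangle+o(t).$$
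So (4.5) gives $\langle\nu_j,v_j\rangle\le0$, and exchanging the two sequences gives the reverse inequality.

Thus $v_j\in W_j$ for all $j$, and item 2 yields $v_j=0$. Since $F$ is locally Lipschitz,
$$(F+Q')(x_j'')=(F+Q')(x_j'')-(F+Q')(x_j')=O(\|x_j''-x_j'\|)=o(t).$$
By (4.4), $R$ vanishes at every $x_j$, and item 3 gives $R=0$. This is impossible because a limit chord is a unit vector. ∎

Theorems 3.2, 3.3, 4.2 and 4.5 combine as follows.

**Corollary 4.6** *Let $m,d\ge1$. Consider the assertion that, for almost every $P\in\mathcal P_d^m$, all local robust weak sharp efficient solutions of $(\mathrm{UMP}_P)$ are sharp. Among problems with $m$ objectives and any finite number of variables:*

*(i) it holds for all problems with continuous data if and only if $d\ge m-1$;*

*(ii) it holds for all problems with Lipschitz data if and only if $d\ge\min\{2,m-1\}$.*

For Lipschitz data, a bounded degree also controls the efficient solutions that are not weak sharp.

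**Theorem 4.7** *Let (UMP) have Lipschitz data, let $m$ be arbitrary, and let $d\ge5$. Then properties (a)–(c) of Theorem 4.2 hold for almost every $P\in\mathcal P_d^m$.*

*Proof* We prove (4.1) for a fixed closed rational ball $B$. Put $K_0:=K\cap B$.

*Step 1: reduction.* Suppose that (4.1) fails, and that $P$ is outside the null set given by Proposition 4.1. Then $m$ of the solutions of $F+P=y$ are $d$-dependent, hence $5$-dependent. Take a minimal $5$-dependent subset of them, with affine hull $L$ of dimension $k\ge1$. By Lemma 2.2,
$$m\ge5k+2.\tag{4.6}$$
The subset contains $5$-independent points $x_0,\dots,x_{5k}$, of which $x_0,\dots,x_k$ affinely span $L$. Some coordinate projection $\pi:\mathbb R^n\to\mathbb R^k$ is injective on $L$, and then the points $\pi x_j$ are $5$-independent. Fix $k$ and $\pi$, and call a tuple in $K_0$ with these geometric properties a *configuration*.

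Let $\mathcal N$ be the set of $P$ for which $F+P$ has a constant value $y$ on some configuration and $\mu(F+P-y)\ge0$ on $K_0$. Configurations form a locally closed set, so $\mathcal N$ is $\sigma$-compact. By Fubini's theorem, $\mathcal N$ is null if, for each $P_0$,
$$P_0+\langle\xi,\cdot\rangle\mathbf 1+a\circ\pi\notin\mathcal N\tag{4.7}$$
for almost every $\xi\in\mathbb R^n$ and almost every polynomial map $a:\mathbb R^k\to\mathbb R^m$ of degree at most $5$. We absorb $P_0$ into $F$.

*Step 2: locating the points.* Put $e:=m+k-1$ and
$$u(x):=\big(\pi x,\ F_1(x)-F_m(x),\ \dots,\ F_{m-1}(x)-F_m(x)\big)\in\mathbb R^e.$$
For $\kappa\in\mathbb N$, let $X_\kappa(\xi)$ be the set of $x\in K_0$ such that
$$F_m(x')-F_m(x)+\langle\xi,x'-x\rangle\ge-\kappa\|u(x')-u(x)\|\qquad\forall x'\in K_0 .$$
If (4.7) fails, the corresponding configuration lies in $X_\kappa(\xi)$ for large $\kappa$, since $a$ is Lipschitz on $\pi K_0$.

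We now use an approximate form of Minty's parametrization [24]. Adding the defining inequalities for $x\in X_\kappa(\xi)$ and $x'\in X_\kappa(\xi')$ gives
$$\|x'-x\|^2+\|\xi'-\xi\|^2\le\|(x'-\xi')-(x-\xi)\|^2+4\kappa\|u(x')-u(x)\|.$$
Restrict $\xi$ to a bounded set. Sort the pairs $(x,\xi)$ by the grid cube of side $r$ containing $x-\xi$ and the grid cube of side $r^2$ containing $u(x)$. This covers them by $O(r^{-n-2e})$ products of two balls of radius $O(r)$.

Let $n_r(\xi)$ count the products whose second factor contains $\xi$. Its integral is $O(r^{-2e})$, so
$$\sum_{j\ge1}j^{-2}2^{-2ej}n_{2^{-j}}(\xi)<\infty$$
almost everywhere. Hence, for almost every $\xi$, every $X_\kappa(\xi)$ has upper box dimension at most $2e$.

*Step 3: counting.* Fix such a $\xi$, and put $H:=F+\langle\xi,\cdot\rangle\mathbf 1$. A configuration is a locally Lipschitz function of $x_0,\dots,x_k$ and $\pi x_{k+1},\dots,\pi x_{5k}$. So the configurations in $X_\kappa(\xi)$ form a set of Hausdorff dimension at most $2e(k+1)+4k^2$.

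The equalities
$$a(\pi x_j)-a(\pi x_0)=H(x_0)-H(x_j)\qquad(1\le j\le5k)$$
are $5km$ independent linear equations for $a$. Locally, they express $5km$ coefficients of $a$ as Lipschitz functions of the configuration and the other coefficients. By (4.6),
$$5km-2e(k+1)-4k^2=(3k-2)m-6k^2+2\ge9k^2-4k-2>0.$$
The maps $a$ violating (4.7) therefore form a null set. ∎

## 5 Concluding remarks

The results have three main consequences.

(1) With three or more objectives, the distinction between weak sharp and sharp efficiency can survive every small linear perturbation. With one or two objectives and continuous data, almost every linear perturbation removes it.

(2) For Lipschitz data, almost every quadratic perturbation removes it, whatever the number of objectives. At each local weak sharp efficient solution, the normal cone to $S$ in [7, Theorem 3.4] is then the whole space, so that multiplier rule takes the simpler form of [7, Corollary 3.8].

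(3) Lipschitz continuity changes the answer: the degree needed is bounded for Lipschitz data, but equals $\max\{1,m-1\}$ for continuous data.

One threshold is not determined here. For $m\ge3$, the least degree that generically isolates *all* local efficient solutions of every Lipschitz problem lies between $2$ and $\min\{5,m-1\}$. We do not know its value for $m\ge4$.
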